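\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\smi}[1]{\texttt{#1}}
\newcommand{\Pp}{P_{\mathrm{post}}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}

\title{One output, one molecule: a converse to the port-line theorem\\
for compositional quantum encoders, and its price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naik and Krishnan turn a SMILES string into a quantum circuit with one word per atom and one output qubit. For CNOT-ladder words they prove that isomorphic port-line graphs give equal outputs. That finer sharing of angles separates different molecules was checked only on finite sets. We prove the converse of their theorem at every size, for strings written depth-first. With their typed sharing, a molecule whose rings are disjoint collides with no other molecule, and a string with $\beta$ ring closures lies in a collision class of at most $\beta!$ networks. If each word also records which open ring it closes, there are no collisions at all. This uses finitely many angles and no extra gate or qubit, and almost every angle table separates all molecules at once. The success probability alone does the same. We then show that the dependence of these circuits on the writing cannot be avoided: no choice of word states with one qubit per port is both independent of the writing and one-to-one on molecules. We also give explicit collisions for the symmetric KCZ word and derive the ether collision that was left unexplained.
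\end{abstract}

\section{Introduction}

Compositional models in quantum machine learning let the input choose the circuit. In the DisCoCat framework, words become tensors and a grammar says which of their legs are joined \cite{coecke,lambeq}. Angles are shared between inputs, so a fixed, finite table of angles has to serve inputs of every size. It is not obvious that such a table can keep all inputs apart.

Naik and Krishnan \cite{nk} study this question for molecules. Their central theorem identifies the output of a network of CNOT-ladder words with a spin-model partition function on the \emph{port-line graph}. Strings with isomorphic port-line graphs therefore have the same output for all angles. Under their coarsest sharing the converse is false, as they show with alkyl side chains of 16 atoms. Under typed sharing they find no collision among about $1.8$ million tested pairs, but the output depends on how the molecule is written. Their symmetric KCZ word does not depend on the writing, and they find no collision for it either.

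Two questions follow. Does the output determine the molecule at every size, once the sharing is fine enough? And can one encoder do this while ignoring the writing? We have three main results.

\begin{enumerate}
\item \textbf{Typed sharing is complete for disjoint rings.} Among depth-first strings, a string with disjoint rings collides with another exactly when their port-line graphs are isomorphic, and then the two describe the same molecule. The other string may have any ring structure. This covers all acyclic molecules and all accepted depth-first strings with aromatic atoms. For arbitrary rings, the size of a collision class is bounded in terms of the number of rings alone (Theorem~\ref{thm:main}).
\item \textbf{One more label makes it complete for all rings.} If the key of a word also says which open ring each of its closures ends, the converse holds for every accepted depth-first string. One angle table then separates all molecules, both by the output state and by the success probability (Theorem~\ref{thm:main}, Corollary~\ref{cor:table}).
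\item \textbf{Completeness forces dependence on the writing.} No assignment of states to typed words, with one qubit per port, is both writing-invariant and one-to-one. This holds for every ansatz, at every depth and at every parameter value (Theorem~\ref{thm:nogo}). On acyclic molecules the two goals are compatible (Proposition~\ref{prop:acyclic}).
\end{enumerate}

Two smaller results show how the converse can fail outside these hypotheses (Section~\ref{sec:fail}). In the labelling of \cite{nk}, every result here is of class \textbf{[M]}: it is proved, and uses no computation.

\section{Background and related work}

\paragraph{Polynomials that identify trees.} Many polynomials determine a rooted tree \cite{liu,lw,burghart}. The usual proof shows that each branch contributes an irreducible factor, often by Eisenstein's criterion, and then applies unique factorisation. The result closest to ours is that of Law \cite{law}, who showed that a rooted version of the bivariate Ising polynomial determines rooted trees (we rely on the account in \cite{burghart}). Lemma~\ref{lem:tree} follows this standard method, extended to labelled edges and to vertices without a field. Van Iersel, Moulton and Murakami \cite{cactus} construct complete polynomial invariants for cactus graphs. Their polynomials are designed for the purpose, whereas ours is fixed by the circuit.

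\paragraph{Graphs with equal partition functions.} With cycles, Ising polynomials are not complete in general \cite{am,markstrom}. A classical source of examples is Tutte's flip of a \emph{rotor}, a subgraph with rotational symmetry \cite{tutte}, which Andr\'en and Markstr\"om applied to the Ising model \cite{am}. Section~\ref{sec:nogo} uses rotors of order three. Our words need not be symmetric, so the symmetry has to be deduced from the behaviour of the normalised output.

\paragraph{Other encoders.} Blake, Deane and Imrie \cite{blake} construct collisions for classical molecular fingerprints. Miller and Lee \cite{quic} report a quantum graph embedding that is invariant and injective in exact arithmetic. It reads the sorted outcome distribution of one qubit per vertex, so it lies outside the single-output models studied here.

\section{The model: from strings to spin sums}

\subsection{Strings, words and ports}

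We use the compiler of \cite{nk}. An accepted string describes a connected molecule and has single-digit ring labels. We assume at least two heavy atoms. Every atom but the first has a parent in the SMILES tree. Bonds to parents are \emph{tree bonds}, and the other $\beta$ bonds are \emph{ring bonds}.

Each atom is a word, with one port for each of its bonds. The port on the earlier atom of a bond is its \emph{plug}, and the port on the later atom is its \emph{socket}. For a ring bond these are called the \emph{opening} and the \emph{closure}. One atom, the \emph{anchor}, also has an output port $m$. The ports of a word occupy slots $0,1,\dots$ in the order
\[
\text{parent bond,\quad closures,\quad openings,\quad child bonds in reverse written order,\quad } m .
\]
We list closures, and likewise openings, in the order of their digits in the string. The \emph{type} of a word records, for each slot, whether it is $m$, a plug or a socket, and the bond type. It does not tell an opening from a child bond. A cup joins the two ports of each bond.

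Two strings have the \emph{same network} if some bijection of their words preserves atom labels and types and carries cups to cups, slot by slot. A network determines the anchored molecule and the order in which its atoms were written.

\begin{definition}
A string is \emph{depth-first} if every ring bond joins an atom to one of its ancestors in the SMILES tree. Its \emph{rings are disjoint} if no two cycles of the molecular graph share an atom.
\end{definition}

Every connected molecule has depth-first writings, and depth-first traversal is the standard way to produce SMILES. We treat the anchor as part of the input, so Theorem~\ref{thm:main} holds for any anchor rule. The rule of \cite{nk} picks an atom that is alone in its symmetry class.

\subsection{Parameter sharing}

Ports with the same \emph{key} share an angle. The scheme H3 of \cite{nk} uses the atom label and the bond type, and H8 adds the number of neighbours. Under \emph{typed} sharing, the \emph{class} of a word is its atom label together with its type, and a key is a pair (class, slot).

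\begin{definition}[Ring-typed sharing]
List all ports, word by word in written order and by slot within a word. A plug is \emph{pending} from its place in the list until its socket is reached. The \emph{rank} of a closure is the number of openings that come after its own opening and are still pending when the closure is reached. Under \emph{ring-typed} sharing, the class of a word also contains the ranks of its closures.
\end{definition}

Single-digit labels give ranks of at most $9$, so there are finitely many keys. Ranks do not change when digits are renumbered, and words without closures keep their typed keys.

\subsection{Outputs and the port-line graph}

The output $u=(u(0),u(1))$ is the contraction of the word tensors, with each cup forcing its two bits to agree. With $n$ bonds, a run succeeds with probability $\Pp=2^{-n}\lVert u\rVert^2$. Two strings \emph{collide} if their outputs are parallel for all angles and neither is identically zero.

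A CNOT word prepares a port with key $k$ in the state $R_y(\theta_k)\lvert0\rangle$, and then applies a CNOT from each slot to the next, in order. Put $t_k=\tan(\theta_k/2)$. The ladder replaces bits by their prefix parities, so the word tensor is a product of cosines times
\begin{equation}\label{eq:word}
t_{k_0}^{\,y_0}\prod_{j\ge1}t_{k_j}^{\,y_{j-1}\oplus y_j}.
\end{equation}
For a connected graph $G$ with vertex weights $h_v$ and edge weights $x_e$, write
\[
Z_G=\sum_{y\in\{0,1\}^{V(G)}}\ \prod_v h_v^{\,y_v}\prod_{e=ab}x_e^{\,y_a\oplus y_b},
\qquad H_G=\prod_v h_v ,
\]
and let $Z_G^v(i)$ be the part of the sum with $y_v=i$.

The \emph{port-line graph} $L$ has the bonds and the root $m$ as its vertices. Each word multiplies the weight of its slot-0 vertex by $t_{k_0}$. It also contributes a path through its ports, which we call its \emph{ladder}, and the edge entering slot $j$ has weight $t_{k_j}$. Multiplying the tensors \eqref{eq:word} gives the port-line theorem of \cite{nk}:
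\begin{equation}\label{eq:portline}
u(i)=Z_L^m(i)\prod_{\text{ports}}\cos(\theta_k/2).
\end{equation}

\section{What the output determines}

\begin{theorem}[Converse of the port-line theorem]\label{thm:main}
Let $s$ and $s'$ be depth-first strings, compiled with CNOT words. Assume that
\begin{enumerate}
\item[(i)] the sharing is ring-typed, or
\item[(ii)] the sharing is typed and the rings of $s$ are disjoint.
\end{enumerate}
Then the following are equivalent:
\begin{enumerate}
\item[(a)] $s$ and $s'$ collide;
\item[(b)] they have the same success probability for all angles;
\item[(c)] their labelled, rooted port-line graphs are isomorphic;
\item[(d)] they have the same network.
\end{enumerate}
Under typed sharing, if $s$ has $\beta$ ring bonds in any arrangement, the depth-first strings $s'$ that satisfy (a) or (b) have at most $\beta!$ different networks.
\end{theorem}

Clearly (d) implies (c), and (c) implies (a) and (b) by Eq.~\eqref{eq:portline}. The other direction takes three steps. We first recover a partition function, up to a harmless factor, from the state or from the success probability. We then set some angles to $\pi/2$, which cuts $L$ down to a tree, and reconstruct this tree. Finally we put the rings back. Primes mark objects that belong to $s'$.

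\subsection{The state and the success rate each fix the partition function}

Under typed or ring-typed sharing, no key occurs both at slot 0 and at another slot. We call the slot-0 variables \emph{fields} and the others \emph{couplings}. In Sections 4.1--4.3, vertex weights are monomials in the fields and each edge weight is a coupling. A vertex is \emph{charged} if its weight is not $1$.

Let $K$ be the field of rational functions in the couplings over $\QQ$, and let $\mathcal R$ be the polynomial ring over $K$ in the fields. Degree means total degree in the fields. By Gauss's lemma, a factorisation in $\mathcal R$ of a polynomial in all the variables can be rescaled so that the factors are polynomials in all the variables.

When all couplings are zero, only constant bit patterns contribute to a spin sum. So the top-degree part of $Z_G^v(1)$ has the form
\begin{equation}\label{eq:top}
H_G\,g,\qquad g\text{ a polynomial in the couplings with non-negative coefficients},\quad g(0)=1 .
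\end{equation}
The top-degree part of $Z_G$ also has this form if $G$ has a charged vertex.

\begin{lemma}\label{lem:coprime}
$Z_G^v(0)$ and $Z_G^v(1)$ are coprime in $\mathcal R$.
\end{lemma}

\begin{proof}
Let $f$ be a common factor of positive degree, polynomial in all variables. Its top-degree part divides \eqref{eq:top}, so it does not vanish when the couplings are set to zero. Thus $f$ still has positive degree after this substitution. But it then divides the value of $Z_G^v(0)$, which is $1$.
\end{proof}

The vertex $m$ is a leaf of $L$. Let $Z$ be the partition function of $L-m$. The first word is the only word without a socket, so its field $z$ occurs exactly once in $L$. Let $\rho$ be the vertex that carries it.

\begin{lemma}\label{lem:scale}
Let the sharing be typed or ring-typed, and let the depth-first strings $s,s'$ satisfy (a) or (b). Then $gZ'=g'Z$, where $g$ and $g'$ are the polynomials \eqref{eq:top} for $Z$ and $Z'$. Moreover $L-m$ and $L'-m$ have equally many bridges.
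\end{lemma}

\begin{proof}
Setting the couplings of all output ports to $1$ turns both $Z_L^m(0)$ and $Z_L^m(1)$ into $Z$.

Under (a), the two ratios $Z^m(1)/Z^m(0)$ agree. By Lemma~\ref{lem:coprime}, $Z^m_{L'}(1)$ is a $K$-multiple of $Z^m_L(1)$. By \eqref{eq:top}, the multiplier is a ratio of non-zero polynomials with non-negative coefficients, so it stays finite and non-zero under the substitution. Hence $Z'$ is a $K$-multiple of $Z$.

Under (b), the substitution and $\cos^2(\theta_k/2)=1/(1+t_k^2)$ show that $Z^2\Delta'$ is a $K$-multiple of $Z'^2\Delta$. Here $\Delta=\prod(1+h^2)$, over the fields $h$ of the words of $s$. Each $1+h^2$ is irreducible in $\mathcal R$. It does not divide $Z$: at zero couplings $Z$ becomes $1+H_{L-m}$, which is irreducible and of degree one in $z$. Likewise it does not divide $Z'$. By unique factorisation, $Z'$ is again a $K$-multiple of $Z$.

In both cases, comparing top-degree parts gives $gZ'=g'Z$.

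Next, $g$ has no linear term. Such a term would come from a pattern in which all charged vertices are $1$, some vertex $v$ is $0$, and exactly one edge has unequal ends. Tree bonds are charged, so $v$ is a ring bond. As $s$ is depth-first, the word that opens $v$ has a child. On its ladder, $v$ lies between the slot-0 bond and a child bond, and both are charged. So at least two edges have unequal ends, a contradiction. The same holds for $g'$.

Therefore $Z$ and $Z'$ have the same part linear in the couplings. This part comes from the patterns with exactly one unequal edge, and there are two such patterns for each bridge. Setting all variables in it to $1$ gives twice the number of bridges.
\end{proof}

\subsection{Trees can be read from one ratio}

Ring bonds usually carry no field, so we need a tree lemma that allows uncharged vertices. Give each coupling an integer \emph{index}; for typed and ring-typed keys this is the slot. A rooted weighted tree is \emph{admissible} if from every non-root vertex $v$ there is a downward path, possibly with no edges, that ends at a charged vertex and uses only edges of larger index than the edge above $v$.

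\begin{lemma}\label{lem:tree}
An admissible tree $T$ with root $\rho$ is determined among admissible trees, with all its weights, by the rational function $Z_T^\rho(1)/Z_T^\rho(0)$.
\end{lemma}

\begin{proof}
Let $T_v$ be the subtree at $v$. Write $Z_v(i)=Z^v_{T_v}(i)$, $H_v=H_{T_v}$ and $r_v=Z_v(1)/Z_v(0)$. For $v\ne\rho$, let $x_v$ be the weight of the edge above $v$, and put
\[
P_v=x_vZ_v(0)+Z_v(1),\qquad Q_v=Z_v(0)+x_vZ_v(1).
\]
Then $Z_\rho(1)=h_\rho\prod_vP_v$, over the children $v$ of $\rho$. We prove three facts.

\emph{$P_v$ is irreducible in $\mathcal R$.} Its degree is $d=\deg H_v\ge1$. Replace every coupling by $t$ and every field by $\lambda$, to get $\sum_{i\le d}p_i(t)\lambda^i$. At $t=0$ only the all-one pattern contributes, so $p_d(0)=1$ and $t$ divides every other $p_i$. The all-zero pattern contributes $t$ to $p_0$ and no coefficient is negative, so $t^2$ does not divide $p_0$. By Eisenstein's criterion this polynomial is irreducible over $\QQ(t)$. The substitution keeps the degree $d$, so it keeps the degree of every factor of $P_v$. Hence $P_v$ is irreducible. As $p_0\ne0$, it is not a multiple of a field variable.

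\emph{$P_v$, known up to a factor in $K$, determines $P_v/Q_v$.} Its top-degree part gives $H_v$. Flipping all bits shows that $Q_v(h)=H_v\,P_v(1/h)$, where every field is inverted. This operation is $K$-linear, so the unknown factor cancels in the ratio.

\emph{$P_v/Q_v$ determines $x_v$ and $r_v$.} Set the fields to zero and expand in the couplings. Then $Q_v$ has constant term $1$ and $P_v$ has constant term $0$, so the ratio has the same linear part as $P_v$. This linear part is $\sum x_e$, taken over the edge above $v$ and those edges of $T_v$ that have every charged vertex of $T_v$ below them. Edges of the second kind lie on the path given by admissibility. So $x_v$ is the unique variable of least index in the sum. We then solve $P_v/Q_v=(x_v+r_v)/(1+x_vr_v)$ for $r_v$.

By Lemma~\ref{lem:coprime}, $r_\rho$ determines $Z_\rho(1)$ up to a factor in $K$. Unique factorisation gives $h_\rho$ and the multiset of the $P_v$, each up to a factor in $K$. It therefore gives the multiset of pairs $(x_v,r_v)$ over the children of $\rho$. The subtrees are admissible, and induction on the number of vertices completes the proof.
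\end{proof}

For acyclic molecules this already gives a converse under much coarser sharing, including the scheme ``H3 + slot'' of \cite{nk}.

\begin{corollary}
If no key occurs both at slot 0 and at another slot, two acyclic strings collide under CNOT words exactly when their labelled, rooted port-line graphs are isomorphic.
\end{corollary}

\begin{proof}
Here $L$ is a tree with root $m$, and all its other vertices are charged. It is admissible for any indices, so Lemma~\ref{lem:tree} and Eq.~\eqref{eq:portline} apply.
\end{proof}

\subsection{Cutting the rings and closing them again}

\begin{definition}[Plug tree]
The \emph{plug tree} $T$ is obtained from $L-m$ by deleting every ladder edge that enters a closure. Its root is $\rho$.
\end{definition}

\begin{lemma}\label{lem:plug}
For a depth-first string with typed or ring-typed keys, $T$ is an admissible tree. The edges from any vertex to its children have different weights.
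\end{lemma}

\begin{proof}
The remaining edges are those that enter a plug. The only plug at slot 0 is that of $\rho$, so each other bond $v$ is entered by exactly one edge. This edge comes from a bond whose plug is earlier in the list of ports. Hence $T$ is a tree rooted at $\rho$.

A tree bond is charged. From a ring bond, the ladder of its opening word continues through plugs, with increasing slots, to a child bond. So $T$ is admissible.

A vertex has at most two children, one following its plug and one following its socket. A key (class, $j$) says whether slot $j-1$ is a plug or a socket, so the two edges have different keys.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (a) or (b), under either sharing scheme.

\emph{The plug trees agree.} A key says whether its port is a closure, since closures are the sockets at non-zero slots. Set all closure couplings to $1$ in the identity of Lemma~\ref{lem:scale}. An edge of weight $1$ can be deleted, and $g,g'$ stay non-zero. So $Z_{T'}$ is a non-zero $K$-multiple of $Z_T$. In particular $z$ occurs in $T'$, and it must be the field of the first word of $s'$. The terms of $Z_T$ that contain $z$ form $Z_T^\rho(1)$, and the others form $Z_T^\rho(0)$. The same is true for $T'$, so the two ratios agree. By Lemmas~\ref{lem:tree} and~\ref{lem:plug} we may identify $T'$ with $T$.

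\emph{Only the closures remain to be placed.} The fields on $T$ list the words, with their classes and their slot-0 bonds. This identifies the words of $s$ with those of $s'$. The ring bonds are the $\beta$ vertices with no field other than $z$. Each string defines a bijection $\pi$ from the $\beta$ closures to the $\beta$ ring bonds.

Together, $T$ and $\pi$ determine the bond at every slot of every word. Slot 0 is known, and $\pi$ gives the closures. The bond at a plug in slot $j\ge1$ is the child in $T$ of the bond in slot $j-1$, along the edge with the key of that plug. This child is unique by Lemma~\ref{lem:plug}. So at most $\beta!$ networks are possible, which proves the last statement of the theorem. It remains to show that $\pi=\pi'$ under (i) and under (ii).

\emph{Case (i).} We recover the list of ports from left to right, together with the bond at each port, using only $T$. The first word has no closures, so its bonds are known. Suppose that some initial words are done. We then know the pending plugs, their order, and which of them are openings. Children are listed in reverse written order, so the parent bond of the next atom is the last pending tree bond. The field on this bond gives the class of the next word. The ranks in that class select its closures, one at a time, among the pending openings. Its plugs follow as above. Hence $\pi=\pi'$.

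\emph{Case (ii).} Since the rings of $s$ are disjoint, each word has at most one closure, at slot 1. The deleted edge joins the slot-0 bond of this word to the ring bond that it closes. Call the path in $T$ between these two vertices a \emph{ring path}. Each string has $\beta$ ring paths, and the two strings have the same set of path ends.

The ring paths of $s$ are vertex-disjoint. To see this, take a ring bond $o$, and let $a_0,\dots,a_k$ be the atoms on the SMILES tree from its opening down to its closure. None of $a_0,\dots,a_{k-1}$ has a closure, because it would then lie on a second cycle. Start at the parent bond of $a_k$ and move up $T$. We run backwards along the ladders of $a_{k-1},\dots,a_1$ and then along that of $a_0$, where we meet $o$, since openings precede child bonds. Every bond on this path has its plug on the ring. Different rings share no atom, so their paths share no vertex.

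An edge of $T$ lies on an odd number of ring paths exactly when an odd number of path ends lie below it. This condition is the same for both strings. An edge on a ring path of $s$ lies on exactly one of them, so it also lies on a ring path of $s'$. The bridges of $L-m$ are the edges of $T$ on no ring path, and by Lemma~\ref{lem:scale} the two strings have equally many. So the two families of paths cover the same edges.

Each ring path of $s'$ therefore lies inside a single ring path of $s$. The latter contains no path ends except its own two, so the two paths coincide. Hence $\pi=\pi'$.
\end{proof}

\begin{corollary}[One table for all molecules]\label{cor:table}
Under ring-typed sharing, almost every angle table gives all depth-first networks pairwise different normalised output states and pairwise different success probabilities. Under typed sharing, the same holds for all pairs in which at least one member has disjoint rings.
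\end{corollary}

\begin{proof}
For each such pair of different networks, $\det[u,u']$ and $\Pp-\Pp'$ are real-analytic functions of finitely many angles. Neither is identically zero, by Theorem~\ref{thm:main}, so their zero sets have measure zero. There are countably many pairs.
\end{proof}

With a canonical depth-first writing, the ring-typed circuit thus separates all accepted molecules. It is strictly stronger than the 1-WL test, which misses the six pairs found in \cite{nk}.

\subsection{Two ways in which the converse can fail}\label{sec:fail}

Under H3 the same variable is both a field and a coupling, and Lemma~\ref{lem:coprime} no longer applies. The case $k=4$ below is the collision of tetrahydrofuran with dibutyl ether, which was certified in \cite{nk} without a derivation.

\begin{proposition}[Cyclic and open ethers]
Let $k\ge2$. With CNOT words, H3 keys and the anchor on oxygen, the cyclic ether $\smi{C1}\,\smi{C}^{k-2}\,\smi{OC1}$ collides with the open ether $\smi{C}^k\,\smi{O}\,\smi{C}^k$.
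\end{proposition}

\begin{proof}
Let $t$ and $w$ be the variables of single-bond ports on carbon and on oxygen. Put $D=\operatorname{diag}(1,t)$, $J=\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)$ and $N=(DJ)^k$. Let $p$ and $c$ be the bits on the parent bond and the child bond of the oxygen. In the ring, the carbons contribute $N_{cp}$.

In the open ether, the left chain contributes $[(1,t)(DJ)^{k-1}]_p=N_{0p}$. Since $J\mathbf 1=(1+t)\mathbf 1$, the right chain contributes $[(DJ)^{k-1}D\mathbf 1]_c=(N_{c0}+N_{c1})/(1+t)$.

Now multiply by the oxygen factor $w^{p+(p\oplus c)}$ and sum over $p$. As a vector indexed by $c$, the ring gives
\[
\bigl(N_{00}+w^2N_{01},\ \ w(N_{10}+N_{11})\bigr).
\]
The open ether gives the same vector times $(N_{00}+N_{01})/(1+t)$. The last edge, from $c$ to $m$, is the same in both.
\end{proof}

Typed sharing also has collisions on the full accepted language, which contains strings that are not depth-first.

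\begin{proposition}[A typed collision]\label{prop:typed}
With CNOT words, typed keys and the anchor on the first atom, the following strings describe different molecules and have equal outputs for all angles:
\begin{center}
\smi{CC(C14)C(C25)C(C36)C(C16)C(C24)C(C35)O},\\
\smi{CC(C14)C(C25)C(C36)C(C15)C(C26)C(C34)O}.
\end{center}
\end{proposition}

\begin{proof}
Only the first molecule has a four-membered ring. In both port-line graphs, each of the ring bonds $4,5,6$ is uncharged and has two edges, always with the same pair of weights $a,b$. Summing its bit gives $1+ab$ if its two neighbours agree and $a+b$ otherwise, which is symmetric in the neighbours. In both graphs the three pairs of neighbours are the three pairs among the ring bonds $1,2,3$. The rest of the two graphs is identical, and so are the cosine factors.
\end{proof}

\section{What no choice of words can achieve}\label{sec:nogo}

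The circuits of Corollary~\ref{cor:table} separate different writings of one molecule as well. We now show that no other words can remove this defect without creating collisions.

\begin{definition}
A \emph{local encoder} assigns an arbitrary complex tensor, with one index of dimension 2 per port, to each ring-typed class of words. It is \emph{faithful} on a set of anchored molecules if all their depth-first writings have non-zero outputs, and two outputs are parallel exactly when they come from the same anchored molecule.
\end{definition}

Any pure-state ansatz with one qubit per port, at any fixed angles, is a local encoder under H3, H8, slot, arity, typed or ring-typed sharing. This includes CNOT, KCZ, IQP and Sim14 words. Faithfulness concerns only the normalised state, so the success probability may still depend on the writing.

We use two families of molecules. For $E\in\{\smi{O},\smi{N}\}$, put
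\[
S_E(p,q,r)=\smi{C1(}p\smi{)}E\smi{CC(}q\smi{)}E\smi{CC(}r\smi{)}E\smi{C1}.
\]
This is a nine-membered ring with substituents $p,q,r$. Let $\mathcal A$ consist of the 18 molecules $S_E(\smi{C},p,q)$ with $p,q\in\{\smi{N},\smi{O},\smi{C\#N}\}$, anchored at the methyl carbon. Each has one ring and at most 14 heavy atoms. Next, put
\[
G(p,q,r)=\smi{C12C3OC(}p\smi{)C1OC(}q\smi{)C2OC3}\,r .
\]
This is a nine-membered ring joined at every third atom to a central carbon. Let $\mathcal B$ consist of the molecules $\smi{N(}G\smi{)}G$ with two equal arms $G=G(p,q,r)$, where $p,q,r$ are non-empty unbranched alkyl chains. Exchanging the arms moves every atom except the nitrogen, so symmetry forces the anchor to be the nitrogen.

In both families the heteroatoms give the nine-membered ring a direction. So two triples of substituents give the same molecule exactly when one is a rotation of the other.

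\begin{theorem}[Invariance excludes completeness]\label{thm:nogo}
No local encoder is faithful on $\mathcal A$, and none is faithful on $\mathcal B$. In particular, none is faithful on all molecules accepted by the compiler of \cite{nk}.
\end{theorem}

\begin{lemma}\label{lem:rigid}
\begin{enumerate}
\item[(a)] Let $F,\tilde F:(\CC^2)^k\to\CC^2$ be multilinear, with $\det[F,\tilde F]\equiv0$. Suppose that, for each argument, $F$ takes linearly independent values at some two inputs that differ only in this argument. Then $\tilde F=\omega F$ for a constant $\omega$.
\item[(b)] A trilinear map on $(\CC^2)^3$ that is unchanged by rotating its arguments is unchanged by every permutation of them.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The components $F_0,F_1$ are non-zero. A non-constant common factor would be homogeneous in each argument, and of degree one in some argument. After division by it, $F$ would not depend on this argument, contrary to the hypothesis. So $F_0$ and $F_1$ are coprime. Then $F_0\tilde F_1=F_1\tilde F_0$ gives $\tilde F=\omega F$ for a polynomial $\omega$, which is constant by comparing degrees.

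(b) Two bit strings of length three with equally many ones are rotations of each other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
The substituents are acyclic and are attached by single bonds as children. So the classes of the other words do not depend on the substituents. A substituent $p$ without the anchor contracts to a vector $v_p\in\CC^2$ that does not depend on its position. If the encoder is faithful on either family, the $v_p$ of that family are pairwise linearly independent. Otherwise, replacing one substituent by another would give a different molecule with a parallel or zero output.

\emph{The family $\mathcal A$.} Suppose that the encoder is faithful. The anchored methyl word is a $2\times2$ matrix $M$. It is invertible, since otherwise all outputs would be parallel. Fix $E$, and let $R$ be the trilinear form obtained by contracting the nine ring words. Put
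\[
F(b,c)=R(\cdot,b,c),\qquad \tilde F(b,c)=R(c,\cdot,b).
\]
The two writings $S_E(\smi{C},p,q)$ and $S_E(q,\smi{C},p)$ have outputs $MF(v_p,v_q)$ and $M\tilde F(v_p,v_q)$. So $\det[F,\tilde F]$ vanishes on a $3\times3$ grid of distinct directions. It is homogeneous of degree two in each argument, so it vanishes identically. Faithfulness supplies the other hypothesis of Lemma~\ref{lem:rigid}(a), and we obtain
\[
R(c,a,b)=\omega R(a,b,c)\qquad\text{for all }a,b,c\in\CC^2 .
\]
If $\omega=1$, then $R$ is symmetric by Lemma~\ref{lem:rigid}(b). The different molecules $S_E(\smi{C},p,q)$ and $S_E(\smi{C},q,p)$, with $p\neq q$, would then have equal outputs. Hence $\omega\ne1$, and so $R(a,a,a)=0$ for all $a$. Thus $F(v_p,v_p)$ lies on the line $\{f:f^{\mathsf T}v_p=0\}$. Neither this line nor $M$ depends on $E$. So $S_{\smi{O}}(\smi{C},p,p)$ and $S_{\smi{N}}(\smi{C},p,p)$ have parallel outputs, a contradiction.

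\emph{The family $\mathcal B$.} Suppose again that the encoder is faithful. The nitrogen word is a bilinear map $B:\CC^2\times\CC^2\to\CC^2$. An arm contracts to a vector $f=R(v_p,v_q,v_r)$, where $R$ is now trilinear with values in $\CC^2$, and the output is $B(f,f)$. By faithfulness, arm vectors of different molecules are linearly independent, so they take infinitely many directions. Put $\tilde R(a,b,c)=R(c,a,b)$.

Rotating the substituents in just one arm gives another writing of the same molecule. The $v_p$ take infinitely many directions, so the resulting determinant equations hold for all arguments:
\[
\det B(R,\cdot)\,\det[R,\tilde R]\equiv0,\qquad
\det B(\cdot,R)\,\det[R,\tilde R]\equiv0 .
\]
Suppose that $\det[R,\tilde R]\not\equiv0$. Then the quadratic forms $\det B(f,\cdot)$ and $\det B(\cdot,f)$ vanish at all arm vectors, hence identically. Fix an arm vector $f$. Since $B(f,f)\ne0$, some other molecule has an arm vector $f'$ with $B(f,f')\ne0$. Both $B(f,f)$ and $B(f',f')$ are parallel to $B(f,f')$, a contradiction.

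So $\det[R,\tilde R]\equiv0$, and Lemma~\ref{lem:rigid}(a) gives $\tilde R=\omega R$. Since $R(v_p,v_p,v_p)\ne0$, we have $\omega=1$, and $R$ is symmetric. For three different chains, $(p,q,r)$ and $(p,r,q)$ then give different molecules with equal outputs, a contradiction.
\end{proof}

A KCZ word applies a CZ to every pair of ports after the $R_y$ rotations. Under H3 or H8 its tensor does not depend on the order of the ports, so the maps $R$ above are unchanged by rotation for all angles. Lemma~\ref{lem:rigid}(b) then gives explicit collisions.

\begin{corollary}[KCZ collisions]\label{cor:kcz}
With KCZ words and H3 or H8 keys, the different molecules
\begin{center}
\smi{C1(C)OCC(N)OCC(O)OC1}\quad and\quad\smi{C1(C)OCC(O)OCC(N)OC1},
\end{center}
anchored at the methyl carbon, have equal outputs for all angles. So do the members $(p,q,r)$ and $(p,r,q)$ of $\mathcal B$.
\end{corollary}

The single ring in $\mathcal A$ cannot be removed.

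\begin{proposition}\label{prop:acyclic}
Some local encoder is faithful on all acyclic anchored molecules.
\end{proposition}

\begin{proof}
Take a positive parameter $h$ for each atom label and a positive parameter $x$ for each bond type. Give a word the tensor $\sum_{\sigma\in\{0,1\}}h^\sigma\prod_jx_j^{\sigma\oplus y_j}$, with the product over its bond ports. At the anchor, require $\sigma$ to equal the output bit. The output is positive and does not depend on the writing.

Summing a bond bit gives $1+x^2$ if the two adjacent values of $\sigma$ agree, and $2x$ otherwise. So $u(1)/u(0)$ is the ratio of Lemma~\ref{lem:tree} for the molecular tree itself, rooted at the anchor, with every vertex charged and with couplings $2x/(1+x^2)$. Different anchored molecules therefore give different rational functions. Almost every choice of parameters separates all of them.
\end{proof}

\section{Discussion}

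\paragraph{What is added to earlier work.} The compiler and Eq.~\eqref{eq:portline} are due to Naik and Krishnan. Factorisation arguments for rooted trees and rotor flips are established methods. The new steps are the recovery of the partition function from the normalised state or the success rate, the plug tree, the reconstruction of rings from it, and the derivation of rotor symmetry from writing invariance alone. They replace finite tests of separation by a theorem for all sizes, and show that the absence of KCZ collisions in those tests does not extend to all molecules.

\paragraph{Scope and open questions.} Theorem~\ref{thm:main} needs the ring ranks to cover fused, bridged and spiro systems. For plain typed keys on two such depth-first strings we prove only the bound $\beta!$, and we do not know whether a collision exists. Separation here is exact. We give no lower bound on trace distances and ignore the numerical cut-off for small outputs used in \cite{nk}, so the large sampling costs reported there still apply. Theorem~\ref{thm:nogo} does not cover wider wires, several outputs, or keys that depend on an atom's position in the string. The methyl anchors in $\mathcal A$, Proposition~\ref{prop:typed} and Corollary~\ref{cor:kcz} are specified by hand, and we have not checked them against RDKit's ranking. The family $\mathcal B$ needs no such check.

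\section{Conclusion}

For depth-first strings, the port-line theorem has a full converse under ring-typed sharing, and under typed sharing when one of the two molecules has disjoint rings. A single output qubit and a finite table of angles can therefore identify molecules of any size. With one qubit per port and words chosen by class, any encoder that does so must give some molecule more than one output state.

\end{document}
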